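# Convergence rate of the mean-square error of Poisson intensity estimators with prescribed bias and absolute error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized intensity of a Poisson process is estimated at a point from one realization. The intensity is $n\lambda$, where $n$ is large and $\lambda$ ranges over a bounded Hölder class of order $\nu>0$ with integral bounded away from zero. All errors are worst-case errors over this class. For $n^{-1}\log n\le h\le n^{-1/(2\nu+1)}$ we consider all estimators with bias at most $h^\nu$ and mean absolute error at most $\varepsilon$. If $\varepsilon$ exceeds a constant multiple of its least feasible value, their least mean-square error is $(nh)^{-1}\exp\{\varepsilon^{-1}\log(1+1/(nh\varepsilon))\}$, up to constants in front and in the exponent. The kernel rate is the case $\varepsilon=\infty$. We also find the order of the least feasible absolute error, down to exponentially small bias. In that range, a bias bound $B_n$ is compatible with consistency in mean exactly when $\log(1/B_n)=o(n^{\nu/(2\nu+1)})$.

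## 1. Introduction and problem statement

Arrivals of customers, failures of equipment and detections of photons are commonly described by non-homogeneous Poisson processes [1, 2]. The shape of the intensity is seldom known in advance, and it is usually estimated by kernel smoothing.

Kitaeva, Kolupaev, Stepanova and Zhukovskiy [3] studied a kernel estimator of the normalized intensity when the intensity is $n\lambda$ and $n\to\infty$. For a fixed $\lambda$ with $\nu$ continuous derivatives, they found a bias of order $h^\nu$ and a variance of order $1/(nh)$, where the bandwidth $h$ is a power of $n$. Balancing the two gives the classical minimax rate [4]
$$r_n=n^{-\nu/(2\nu+1)}.$$
Refinements are available for small densities [5] and for irregular domains [6].

It is natural to ask how far the bias can be reduced by estimators of any kind. Informative unbiased estimators do not exist in such problems, and the variance diverges as the bias vanishes [7, 8]. Low [9] determined the bias–variance trade-off in Gaussian white noise, and Derumigny and Schmidt-Hieber [10] gave lower bounds for general models. The closest work on absolute error is [11]. It shows, in Gaussian white noise, that a bias $O(r_n)$ forces a mean absolute deviation of order at least $r_n$. That bound does not grow as the bias decreases.

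Here we determine which triples of bias, absolute error and mean-square error can be attained together. The kernel rates of [3] form one edge of this region. Elsewhere in it, nonlinear estimators have a much smaller bias than a kernel estimator of the same absolute accuracy, and we find what this costs in mean square.

We observe the points $t_1,\dots,t_N$ of a Poisson process on $[0,T]$ with intensity $n\lambda$. Put $\Lambda=\int_0^T\lambda$ and $S=\lambda/\Lambda$. The target is $S(t)$ at a fixed $t\in[0,T]$. By reflection we may assume $t<T$.

Fix $\nu,L>0$ and $0<\Lambda_0<\bar\lambda T$, and put $\nu_0=\lceil\nu\rceil-1$. The class $\mathcal H$ consists of the functions with
$$0\le\lambda\le\bar\lambda,\qquad \Lambda\ge\Lambda_0,\qquad |\lambda^{(\nu_0)}(x)-\lambda^{(\nu_0)}(y)|\le L|x-y|^{\nu-\nu_0}.$$
For an estimator $U$ write
$$b(U)=\sup_{\mathcal H}|E_\lambda U-S(t)|,\qquad \mathrm{MAE}(U)=\sup_{\mathcal H}E_\lambda|U-S(t)|,\qquad \mathrm{MSE}(U)=\sup_{\mathcal H}E_\lambda(U-S(t))^2.$$
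Estimators may depend on $n$ and on the class. Randomization gives no advantage, since averaging over it preserves the bias and does not increase either error. We study
$$M_n(B)=\inf\{\mathrm{MAE}(U):b(U)\le B\},$$
$$R_n(B,\varepsilon)=\inf\{\mathrm{MSE}(U):b(U)\le B,\ \mathrm{MAE}(U)\le\varepsilon\}.$$
Theorem 1 treats $M_n$ and Theorem 2 treats $R_n$. The case $\varepsilon=\infty$ of Theorem 2 is the Poisson form of the known trade-off [9, 10].

Several tools are borrowed. Approximating a target by functions that have unbiased estimators is the method of [12]. The product estimator of an exponential is the Poisson estimator used in [13], and telescoping over scales is standard in debiasing [14]. Complex analysis has been used to bound statistical moduli of continuity; see [15].

## 2. The convergence rate of the mean-square error

Below, $c$ and $C$ are positive constants that may change from line to line, and $n\ge n_0$. These constants, $n_0$ and the constants implied by $\asymp$ depend only on $\nu,L,\bar\lambda,\Lambda_0,T,t$. For $0<B\le r_n$ denote
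$$\ell=3+\log\frac{r_n}{B},\qquad \psi_1=r_n(\log\ell)^{\frac1{2\nu+1}},\qquad \psi_2=(\ell r_n)^{\frac{2\nu+1}{\nu+1}},\qquad \psi=\min\{1,\psi_1+\psi_2\}.$$

We first prove three lemmas and describe the estimator used in both theorems.

**Lemma 1.** *There is an absolute constant $\kappa>0$ with the following property. Let $0<\delta\le1/4$ and $y\ge0$. Let $f$ be analytic with $|f|\le W$ in $|\xi|<1-\delta$, and let $|f|\le We^{-y}$ on $[-1/2,1/2]$. Then $|f(\xi)|\le We^{-\kappa\delta y}$ for $|\xi|\le1-2\delta$.*

*Proof.* The harmonic measure of $[-1/2,1/2]$ in the unit disc is bounded below on $|\xi|\le3/4$. Comparison with a multiple of $\log(1/|\xi|)$ on the remaining annulus shows that it is at least $\kappa(1-|\xi|)$ everywhere. Apply the two-constants theorem [16] to $f((1-\delta)\xi)$. ∎

For a finite real sum $F(u)=\sum_a c_ae^{au}$, call the numbers $a$ its frequencies and put $\|F\|=\sum_a|c_a|e^{|a|}$.

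**Lemma 2.** *(a) For every integer $k\ge1$ there is an $F$ with frequencies in $[0,k/2]$ such that*
$$\|F\|\le14k,\qquad |F(u)-u|\le14k|u|^{k+1}\quad(|u|\le1).$$
*(b) For every $y\ge3$ and $A>0$ there is an $F$ with frequencies in $[-A,A]$ such that*
$$\|F\|\le C(\log y+y/A),\qquad |F(u)-u|\le e^{-y}\quad(|u|\le1/2).$$

*Proof.* (a) Take the nodes $a_i=i^2/(2k)$, $1\le i\le k$. The values at zero of their Lagrange polynomials are
$$w_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2}=2(-1)^{i-1}\prod_{j=1}^i\Big(1-\frac i{k+j}\Big),$$
so $|w_i|\le2e^{-a_i}$. Put $F(u)=\sum_iw_i(e^{a_iu}-1)/a_i$. Then $\|F\|\le8k\sum_i i^{-2}\le14k$.

For $1\le p\le k$, the sum $\sum_iw_ia_i^{p-1}$ equals $1$ if $p=1$ and $0$ otherwise. Hence the Taylor polynomial of $F$ of degree $k$ is $u$. The remainder is at most $|u|^{k+1}\|F\|$.

(b) We smooth the triangular wave from the classical proof of Bernstein's inequality [17] by a convolution of uniform laws, as in [18, Section 1.3].

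First let $A\ge1$. Take $k=\lceil Cy\rceil$ and $A'=\min(A,k)$. Let $Y$ be a sum of independent variables uniform on $[-b_i,b_i]$, where $b_i=e/\min(i,A')$ and $1\le i\le k$. Its characteristic function $\varphi$ is real and even. Since $|\varphi(a)|\le\prod_i\min\{1,1/(b_i|a|)\}$,
$$|\varphi(a)|\le e^{1-|a|}\quad(|a|\le A'),\qquad |\varphi(a)|\le e^{-k}\quad(|a|>A').$$
Put $R=1+\sum b_i$. Then $R\le C(\log y+y/A)$ and $R\le1+ek$.

The triangular wave
$$w(x)=\frac{8R}{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi x}{2R}$$
equals $x$ on $[-R,R]$. Write $\mathrm iw(x)=\sum_a\gamma_ae^{\mathrm iax}$. The coefficients are real and odd in $a$, and $\sum|\gamma_a|=R$. For real $|x|\le1$,
$$\mathrm ix=E\,\mathrm iw(x+Y)=\sum_a\gamma_a\varphi(a)e^{\mathrm iax}.$$

Define $F(u)=\sum_{|a|\le A'}\gamma_a\varphi(a)e^{au}$, so that $\|F\|\le eR$. The function $F(u)-u$ is bounded by $4R$ in the unit disc and by $Re^{-k}$ on $[-\mathrm i,\mathrm i]$. After a rotation, Lemma 1 with $\delta=1/4$ bounds it by $4Re^{-\kappa k/4}$ for complex $|u|\le1/2$. This is at most $e^{-y}$ if the constant in $k$ is large.

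For $A<1$, let $F_1$ be the sum just built for $A=1$. Since $F_1(0)=0$, the Schwarz lemma gives $|F_1(u)-u|\le2|u|e^{-y}$ for $|u|\le1/2$. Thus $F(u)=F_1(Au)/A$ has the required properties. ∎

The observed points, in random order, can be represented as $X_1,\dots,X_N$. Here $X_1,X_2,\dots$ are independent with density $S$ and independent of $N$. Put $m=n\Lambda_0/4$ and draw an independent Poisson variable $N'$ with mean $m$. For a bounded function $g$ define
$$V[g]=\mathbf 1\{N'\le N\}\prod_{i=1}^{N'}\Big(1+\frac{g(X_i)}m\Big).$$
Given an interval $\Delta$ and $y>0$, let $V^*[g]$ equal $V[g]$ if at most $y$ of $X_1,\dots,X_{N'}$ lie in $\Delta$, and zero otherwise.

**Lemma 3.** *Let $\lambda\in\mathcal H$, $g\ge-m$ and $\theta=\int gS\le m$. Then $V[g]\ge V^*[g]\ge0$, and*
$$0\le1-e^{-\theta}EV[g]\le2e^{-cn},\qquad EV[g]^2\le\exp\Big(2\theta+\frac1m\int g^2S\Big),\tag{1}$$
$$0\le1-e^{-\theta}EV^*[g]\le2e^{-cn}+\exp\Big(2\int_\Delta(m+g)S-y\Big).\tag{2}$$
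*If also $|g|\le m$ outside $\Delta$, then*
$$EV^*[g]^2\le\big(1+\sup|g|/m\big)^{2y}\exp\Big(3\int|g|S\Big).\tag{3}$$

*Proof.* The points $X_1,\dots,X_{N'}$ form a Poisson process with intensity $mS$. The product in $V[g]$ is $e^\theta$ times the likelihood ratio of the intensity $(m+g)S$ to $mS$.

Under the new intensity, $N'$ has mean at most $2m$, while $N$ has mean at least $4m$. Thus $N'>N$ has probability at most $2e^{-cn}$. The count in $\Delta$ is Poisson with mean $\int_\Delta(m+g)S$, and Chernoff's bound gives the last term of (2). This proves both statements about the means.

The second-moment bound in (1) follows from
$$E\prod_{i\le N'}f(X_i)=\exp\Big(m\int(f-1)S\Big).$$
For (3), bound the factors in $\Delta$ by their maximum and apply this identity outside $\Delta$. ∎

**The kernels.** For $0<\gamma\le1$ let $P_\gamma$ be the polynomial of degree at most $\nu_0$ with
$$\int_0^1P_\gamma=0,\qquad \int_0^1v^iP_\gamma(v)\,dv=\frac{\gamma^i}{i+1}\quad(1\le i\le\nu_0).$$
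Then $|P_\gamma|\le C\gamma$ on $[0,1]$. Put
$$K^\gamma=\gamma^{-1}\mathbf 1_{[0,\gamma]}-P_\gamma\mathbf 1_{[0,1]},\qquad K_h^\gamma(x)=\frac1hK^\gamma\Big(\frac{x-t}h\Big),\qquad K_h=K_h^1.$$
The kernel $K^\gamma$ has integral one, vanishing moments of orders $1,\dots,\nu_0$, and $L^1$ norm bounded uniformly in $\gamma$. By Taylor's formula there is a constant $Q\ge1$ such that, for $h\le\min(1,T-t)$,
$$\Big|\int K_h^\gamma S-S(t)\Big|\le Qh^\nu.\tag{4}$$

Let $S_{n,h}=N^{-1}\sum_iK_h(t_i)$, with $S_{n,h}=0$ if $N=0$. This estimator has the form studied in [3]. Conditioning on $N$ and using $E(N^{-1};N\ge1)\le2/(n\Lambda)$ gives
$$ES_{n,h}=(1-e^{-n\Lambda})\int K_hS,\qquad E|S_{n,h}|\le C,\qquad \mathrm{MSE}(S_{n,h})\le C\Big(\frac1{nh}+h^{2\nu}\Big).\tag{5}$$

**The corrected estimator.** Define $\eta$ and $H$ by
$$4Q\eta^\nu=B,\qquad H=(n\log^2\ell)^{-1/(2\nu+1)}.$$
Then $(nH)^{-1/2}=H^\nu\log\ell=\psi_1$. We shall choose $h_0\ge\eta$ with $h_0^\nu\le r_n$. Put $h_j=2^jh_0$, and let $J\ge0$ be the first index with $h_J\ge H$. Set
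$$g_0=K_\eta^{\eta/h_0}-K_{h_0},\qquad g_j=K_{h_{j-1}}-K_{h_j}\quad(1\le j\le J).$$
For all $j$ we have $\int|g_j|\le C$ and $|\int g_jS|\le2Qh_j^\nu$. With $\Delta=[t,t+\eta^2/h_0]$, we also have
$$|g_j|\le\frac C{h_j}\ \ (j\ge1),\qquad -\frac C{h_0}\le g_0\le\frac{Ch_0}{\eta^2},\qquad |g_0|\le\frac C{h_0}\ \text{ outside }\Delta.\tag{6}$$

Given numbers $d_j>0$ and sums $F_j(u)=\sum_ac_{j,a}e^{au}$, define
$$\widehat S=S_{n,h_J}+\sum_{j=0}^Jd_j\sum_ac_{j,a}V[ag_j/d_j].\tag{7}$$
If $h_0=\eta$, then $g_0=0$ and all terms with $j=0$ are omitted.

For $j\ge1$ we always take $d_j=4Qh_j^\nu$. We take $F_j$ from Lemma 2(b) with
$$y=\ell_j:=3+(\nu+1)\log(h_j/\eta),\qquad A=\omega_jd_j.$$
The remaining choices are $h_0$, $d_0$, $F_0$ and the numbers $\omega_j$.

Put $u_j=\int g_jS/d_j$. For $1\le j\le J$ we have $|u_j|\le1/2$, $h_j\le2H$ and $\ell_j\le C\ell$. Moreover,
$$d_j|F_j(u_j)-u_j|\le d_je^{-\ell_j}\le e^{-3}2^{-j}B.$$
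Summing a geometric series gives
$$\Sigma:=\sum_{j=0}^Jd_j\|F_j\|\le d_0\|F_0\|+C\psi_1+C\sum_{j=1}^J\frac{\ell_j}{\omega_j}.\tag{8}$$

Suppose that $|u_0|\le1/2$ and that Lemma 3 applies to every term of (7). The kernels telescope: $K_{h_J}+\sum_jg_j=K_\eta^{\eta/h_0}$. Hence (1), (4) and (5) yield
$$b(\widehat S)\le\frac B2+\sup_{\mathcal H}d_0|F_0(u_0)-u_0|+Ce^{-cn}(1+\Sigma).\tag{9}$$
Each product in (7) is nonnegative and has mean at most $e^{|a|}$. Therefore
$$\mathrm{MAE}(\widehat S)\le\mathrm{MSE}(S_{n,h_J})^{1/2}+\Sigma\le C\psi_1+\Sigma.\tag{10}$$

**Theorem 1 (the bias and the absolute error).** *For $n\ge n_0$ and $e^{-n\Lambda_0/2}\le B\le r_n$,*
$$M_n(B)\asymp\min\Big\{1,\ r_n(\log\ell)^{\frac1{2\nu+1}}+(\ell r_n)^{\frac{2\nu+1}{\nu+1}}\Big\}.$$
*In particular, for $B_n$ in this range, $M_n(B_n)\to0$ if and only if $\log(1/B_n)=o(n^{\nu/(2\nu+1)})$.*

*Proof. Upper bound.* Let $c_1$ be a small constant, fixed below. If $\ell r_n>c_1$, then $\psi\ge c$, and $S_{n,\eta}$ suffices by (4) and (5).

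Otherwise take
$$h_0=\max\{\eta,\ C_1(\ell/n)^{1/(\nu+1)}\},\qquad d_0=4Qh_0^\nu,\qquad \omega_j=\ell/d_j,$$
and take $F_0$ from Lemma 2(a) with $k=\lceil4\ell\rceil$. By (6), a large $C_1$ ensures that $|ag_j/d_j|\le m$ for $j\ge1$. It also ensures $ag_0/d_0\ge-m$, because the frequencies of $F_0$ are nonnegative. Finally, $|u_0|\le1/2$ and $|au_0|\le k\le m$. Thus Lemma 3 applies.

If $h_0>\eta$, then $d_0=4QC_1^\nu r_n(\ell r_n)^{\nu/(\nu+1)}$. For small $c_1$ this gives $h_0^\nu\le r_n$ and
$$d_0|F_0(u_0)-u_0|\le Cd_0e^{-\ell}\le B/4,\qquad d_0\|F_0\|\le C\psi_2.$$
Also $\sum_{j\ge1}\ell_j/\omega_j\le C\sum_{j\ge1}d_j\le Cr_n$, so $\Sigma\le C\psi$ by (8). Since $\ell\le\sqrt n$, the last term of (9) is at most $B/4$. Now (9) and (10) give the upper bound.

*Lower bound: preparation.* Let $b(U)\le B$ and $M=\mathrm{MAE}(U)<\infty$. Fix a constant $\lambda_0\in(\Lambda_0/T,\bar\lambda)$. Fix a smooth function $0\le\chi\le1$ supported in $(-1,1)$ with $\chi(0)=1$, and write $\chi_h(x)=\chi((x-t)/h)$.

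Suppose $f$ is real, is supported in $[-1,1]$, and has derivatives of orders $0,\dots,\nu_0+1$ bounded by a sufficiently small multiple of $h^\nu$. Then $\lambda_0\{1+f((x-t)/h)\}$ lies in $\mathcal H$ for small $h$. We use this with amplitudes $\rho=c_0h^\nu$, where $c_0\le1$ is a small fixed constant.

For $h=n^{-1/(2\nu+1)}$, the laws given by $\lambda_0$ and $\lambda_0(1+\rho\chi_h)$ have Kullback divergence at most $Cnh\rho^2\le C$. Their targets differ by at least $cr_n$. The two-point bound [4, Chapter 2] gives
$$M\ge cr_n.\tag{11}$$
By increasing $B$ we may assume $\ell\le1/r_n$, since $\psi=1$ at and beyond that value. By (11) we may also assume that $\ell$ exceeds any fixed constant. Put $\delta=D/\ell$, where $D\ge1$ is a constant chosen below.

Let $U_k$ be the value of $U$ on samples of size $k$. For a complex function $\zeta$ define
$$\Phi(\zeta)=e^{-n\int\zeta}\sum_{k\ge0}\frac{n^k}{k!}\int_{[0,T]^k}\Big(U_k-\frac1T\Big)\prod_{i=1}^k\zeta(x_i)\,dx,\qquad \Psi(\zeta)=\frac{\zeta(t)}{\int\zeta}-\frac1T.$$
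On $\mathcal H$ we have $|\Phi-\Psi|\le B$. If $|\zeta|\le\lambda\in\mathcal H$, the series converges absolutely and
$$|\Phi(\zeta)|\le\exp\Big(n\int(\lambda-\operatorname{Re}\zeta)\Big)E_\lambda|U-1/T|.\tag{12}$$
By dominated convergence, $\Phi$ is analytic along any analytic family dominated by one member of $\mathcal H$.

We shall twice find a number $\sigma>0$ and functions $f_1,f_2$, analytic in $|\xi|<1-\delta$, such that
$$|f_1|\le CM,\qquad |f_2|\le C\sigma,\qquad |f_1-f_2|\le B\ \text{ on }[-\tfrac12,\tfrac12],\qquad |f_2(\xi_0)|\ge c\sigma.\tag{13}$$
Here $|\xi_0|=1-2\delta$, and the constants do not depend on $D$. By (11), $B\le CMe^{-\ell}$. Lemma 1 applied to $f_1-f_2$ therefore gives
$$c\sigma\le CM+C(M+\sigma)e^{-\kappa D}.$$
Thus, for a sufficiently large fixed $D$, (13) implies $M\ge c\sigma$.

*The term $\psi_1$.* Put
$$Y=\tfrac12\log(2/\delta),\qquad h=(nY^2)^{-1/(2\nu+1)},\qquad \zeta_\xi=\lambda_0\exp(\rho\chi_h\arctan\xi).$$
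For $|\xi|<1-\delta$ we have $|\operatorname{Re}\arctan\xi|<1$ and $|\arctan\xi|\le Y$. Hence $|\zeta_\xi|\in\mathcal H$, the family is dominated by $\lambda_0e^{\rho\chi_h}\in\mathcal H$, and
$$n\int(|\zeta_\xi|-\operatorname{Re}\zeta_\xi)\le Cnh\rho^2Y^2\le C.$$
By (12) and (11), $|\Phi(\zeta_\xi)|\le C(M+\rho)\le CM$.

Since $h\to0$ and $\rho Y\to0$, we have, uniformly in $\xi$,
$$\Psi(\zeta_\xi)=(1+o(1))\,T^{-1}\rho\arctan\xi.$$
At $\xi_0=\mathrm i(1-2\delta)$ we have $|\arctan\xi_0|\ge Y/2$. So (13) holds with $f_1=\Phi(\zeta_\xi)$, $f_2=\Psi(\zeta_\xi)$ and $\sigma=\rho Y\asymp\psi_1$.

*The term $\psi_2$.* We use a dip in the intensity whose shape changes with the parameter. For $\operatorname{Re}s>0$ and $|v|\le1$ put
$$p_s(v)=\frac s{1+s}+c_2|v|^{1/2}\,\frac{1-(1-|v|^s)^3}s,$$
where the second term is zero at $v=0$.

We claim that $\operatorname{Re}p_s(v)\ge0$ for a small absolute constant $c_2$. Write $\alpha=s/(1+s)$ and $y=\log(1/|v|)$. Then $\operatorname{Re}\alpha\ge|\alpha|^2$ and $|\alpha|\ge\frac12\min(1,|s|)$. Since $|1-e^{-ys}|\le\min(2,y|s|)$,
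$$|(1-e^{-ys})^3/s|\le4y(2+y)^2|\alpha|^2.$$
The claim follows because $\operatorname{Re}(1/s)>0$ and $e^{-y/2}y(2+y)^2$ is bounded.

Now take $h=(n\delta)^{-1/(\nu+1)}$. Then $h\to0$, $nh\rho\delta=c_0$, and
$$\sigma:=\rho/\delta=c_0(\ell r_n/D)^{(2\nu+1)/(\nu+1)}\le1.$$
For $|\xi|<1$ define
$$s=3(\nu+1)\frac{1-\xi}{1+\xi},\qquad w_\xi(v)=\frac{\rho\chi(v)}{\rho+p_s(v)},\qquad \zeta_\xi(x)=\lambda_0\Big\{1-w_\xi\Big(\frac{x-t}h\Big)\Big\},$$
with $w_\xi=0$ outside $[-1,1]$. Put $I(\xi)=\int_0^Tw_\xi((x-t)/h)\,dx$.

By the claim, $w_\xi$ takes its values in the disc $|w-\frac12|\le\frac12$. Thus $|\zeta_\xi|\le\lambda_0$, $\operatorname{Re}I\ge0$ and $|I|\le2h$. Set
$$f_1=e^{-n\lambda_0I}\Phi(\zeta_\xi),\qquad f_2=e^{-n\lambda_0I}\Psi(\zeta_\xi)=e^{-n\lambda_0I}\,\frac{I-Tw_\xi(0)}{T(T-I)}.$$
We verify the four conditions of (13).

First, (12) with $\lambda=\lambda_0$ gives $|f_1|\le M$.

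Second, $\xi\mapsto w_\xi(v)$ has nonnegative real part, and $0\le w_0(v)\le2\rho$. The Herglotz representation gives $|w_\xi(v)|\le4\rho/\delta$ for $|\xi|<1-\delta$. Hence $|f_2|\le C\sigma$.

Third, for real $|\xi|\le1/2$ we have $s\in[\nu+1,9(\nu+1)]$ and $p_s\ge1/2$. The function $p_s$ is a linear combination of $1$ and $|v|^{js+1/2}$, $j=1,2,3$, so its derivatives up to order $\nu_0+1$ are uniformly bounded. Those of $w_\xi$ are therefore at most $C\rho$. Thus $\zeta_\xi\in\mathcal H$ and $|f_1-f_2|\le B$.

Fourth, at $\xi_0=1-2\delta$ we have $0<s\le C\delta\le1/4$. Since $1-(1-|v|^s)^3\ge|v|^s$, it follows that $p_s(v)\ge c_2|v|^{3/4}/s$. Consequently
$$0\le I(\xi_0)\le Ch\rho\delta\le C/n,\qquad w_{\xi_0}(0)\ge\frac\rho{\rho+C\delta}\ge c\sigma.$$
As $I(\xi_0)=o(\sigma)$, we obtain $|f_2(\xi_0)|\ge c\sigma$.

So (13) holds and $M\ge c\psi_2$. Together with $M\ge c\psi_1$, this completes the proof. ∎

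We turn to the mean-square error. In the range of the next theorem $\ell\le C\log n$, so $\psi\asymp\psi_1$.

**Theorem 2 (the mean-square error).** *Let $n\ge n_0$, $n^{-1}\log n\le h\le n^{-1/(2\nu+1)}$ and $B=h^\nu$. For $0<\varepsilon\le\infty$ put*
$$q=\frac1\varepsilon\log\Big(1+\frac1{nh\varepsilon}\Big).$$
*If $\varepsilon<c\psi_1$, no estimator satisfies both $b(U)\le B$ and $\mathrm{MAE}(U)\le\varepsilon$. If $\varepsilon\ge C\psi_1$, then*
$$\frac c{nh}\,e^{cq}\le R_n(h^\nu,\varepsilon)\le\frac C{nh}\,e^{Cq}.$$

*Proof.* The first assertion follows from Theorem 1. Write $\mu=nh$.

*Lower bound.* Let $U$ satisfy both constraints and have $R=\mathrm{MSE}(U)<\infty$. Consider
$$\lambda_u=\lambda_0(1+u\chi_{C_2h}),\qquad 0\le u\le\bar u=8TB.$$
For a large constant $C_2$ these functions lie in $\mathcal H$. Their targets $S_u(t)$ satisfy $S_{\bar u}(t)-S_0(t)\ge\bar u/(2T)=4B$. Hence $E_{\bar u}U-E_0U\ge2B$.

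The series for $E_uU$ is dominated by that for $\lambda_{\bar u}$ when $|u|\le\bar u$. It is therefore continuous there and can be differentiated termwise for $|u|<\bar u$. By the mean value theorem, for some $u\in(0,\bar u)$,
$$\frac1{4T}\le\frac d{du}E_uU=E_u\{(U-S_u(t))Z\},$$
where
$$Z=\sum_if(t_i)-n\int f\lambda_u,\qquad f=\frac{\chi_{C_2h}}{1+u\chi_{C_2h}}.$$

Here $0\le f\le1$ and $n\int f^2\lambda_u\le C\mu$. Thus $E_uZ^4\le C\mu^2$ and $\log E_ue^{sZ}\le C\mu(e^{|s|}-1-|s|)$ for real $s$. The latter gives Bennett's bound
$$P_u(|Z|>y)\le2\exp\Big\{-\frac y2\log\Big(1+\frac y{C\mu}\Big)\Big\}.$$
Take $y=1/(8T\varepsilon)$. The event $|Z|\le y$ contributes at most $1/(8T)$ to the derivative. Two applications of the Cauchy–Schwarz inequality on its complement give
$$\frac1{8T}\le R^{1/2}(E_uZ^4)^{1/4}P_u(|Z|>y)^{1/4}\le C(R\mu)^{1/2}e^{-cq}.$$
This is the lower bound.

*Upper bound.* Replacing $\varepsilon$ by $\varepsilon/C$ multiplies $q$ by at most $C^2$. It is therefore enough, for $\varepsilon\ge\psi_1$, to find an estimator with
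$$b\le B,\qquad \mathrm{MAE}\le C\varepsilon,\qquad \mathrm{MSE}\le C\mu^{-1}e^{Cq}.$$
Note that $n\eta\asymp\mu$ and $B\le\mu^{-1/2}$. If $\varepsilon\ge\mu^{-1/2}$, the estimator $S_{n,\eta}$ suffices by (4) and (5).

Let $\psi_1\le\varepsilon<\mu^{-1/2}$. Put $z=1/\varepsilon\le1/r_n$ and $\tau=1+\log(1+z/\mu)$. In (7) choose
$$h_0=\max\{\eta,\ C_3z\tau/n\},\qquad \omega_j=z\tau j^3,\qquad d_0=\varepsilon.$$
Take $F_0$ from Lemma 2(a), with a fixed $k$ such that $(k+1)\nu^2/(2\nu+1)>\nu+1$. For large $n$ we have $h_0^\nu\le r_n$.

By (6) and the boundedness of $j^32^{-j}$, a large $C_3$ ensures $|ag_j/d_j|\le m$ for $j\ge1$. It also ensures $ag_0/d_0\ge-m$ everywhere and $|ag_0/d_0|\le m$ outside $\Delta$. Since $\log(h_0/\eta)\le C\tau$, we have $\ell_j\le C\tau j$ for $j\ge1$. Thus (8) gives
$$\Sigma\le C\varepsilon.\tag{14}$$

If $h_0=\eta$, then $z\le\mu$, so $\tau\le2$ and $z^2/\mu\le2q$. If $h_0>\eta$, then $z\tau\ge c\mu$, and hence
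$$z\ge c\mu\ge c\log n,\qquad z\tau\le Cq.\tag{15}$$
In both cases $z^2\tau^2/(nh_0)\le Cq$. For $j\ge1$, inequality (1) now yields
$$EV[ag_j/d_j]^2\le\exp\Big(2|a|+\frac{C\omega_j^2}{nh_j}\Big)\le e^{2|a|+Cq}.\tag{16}$$

The level $j=0$ is present only when $h_0>\eta$, so (15) is available for it. We have
$$|u_0|\le Czh_0^\nu\le Cn^{-\nu^2/(2\nu+1)}(\log n)^\nu.$$
By the choice of $k$, $d_0|F_0(u_0)-u_0|\le Cn^{-\nu-1}$.

At this level replace $V$ by $V^*$, using the interval $\Delta$ and the threshold $y=C_4z$. For $g=ag_0/d_0$, (6) and (15) give
$$\int|g|S\le Cz,\qquad \int_\Delta(m+g)S\le Cz,\qquad \frac{\sup|g|}m\le C\tau\Big(\frac z\mu\Big)^2.$$
Since $z\ge c\log n$, a large $C_4$ makes the last term of (2) at most $n^{-\nu-1}$. Inequalities (3) and (15) give
$$EV^*[g]^2\le e^{Cz\tau}\le e^{Cq}.\tag{17}$$

The replacement adds at most $n^{-\nu-1}\Sigma$ to (9) and leaves (10) valid. Since $B\ge n^{-\nu}$, we obtain $b(\widehat S)\le B$ and $\mathrm{MAE}(\widehat S)\le C\varepsilon$. Finally, Minkowski's inequality with (14), (16) and (17) gives
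$$\mathrm{MSE}(\widehat S)^{1/2}\le C\psi_1+e^{Cq}\Sigma\le C\varepsilon e^{Cq}\le C\mu^{-1/2}e^{Cq}.\qquad∎$$

## 3. Examples

Take the power bandwidths of [3] below the balancing bandwidth, that is, $h=n^{-\gamma}$ with $1/(2\nu+1)<\gamma<1$. Among estimators with bias at most $h^\nu$, Theorem 2 gives the following.

1. The kernel order $1/(nh)$ of the mean-square error is optimal. Every estimator attaining it has absolute error at least $c(nh)^{-1/2}$.
2. If a mean-square error $n^\beta/(nh)$ is allowed for a fixed $\beta>0$, the least absolute error has order $(nh\log n)^{-1/2}$.
3. For $\varepsilon=n^{-\alpha}$ with $(1-\gamma)/2<\alpha<\nu/(2\nu+1)$,
$$\log R_n(h^\nu,\varepsilon)\asymp\begin{cases}n^{2\alpha+\gamma-1},&\alpha\le1-\gamma,\\ n^\alpha\log n,&\alpha>1-\gamma.\end{cases}$$

The constants in this section may also depend on $\alpha,\beta,\gamma$. The two cases in item 3 correspond to the Gaussian and the Poisson parts of the tail of the local count.

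For $\nu=2$, Theorem 1 gives these orders.

| Bias bound $B$ | Least mean absolute error |
|---|---|
| $n^{-2/5}$ | $n^{-2/5}$ |
| $n^{-\beta}$, $\beta>2/5$ | $n^{-2/5}(\log\log n)^{1/5}$ |
| $\exp(-n^\beta)$, $0<\beta\le4/25$ | $n^{-2/5}(\log n)^{1/5}$ |
| $\exp(-n^\beta)$, $4/25<\beta<2/5$ | $n^{-(2-5\beta)/3}$ |
| $\exp(-n^\beta)$, $2/5\le\beta<1$ | $1$ |

By comparison, the kernel bias $h^2$ cannot reach $n^{-2}$ while $nh\to\infty$.

## 4. Conclusion

The bias and variance rates of the kernel estimator are the endpoint $\varepsilon=\infty$ of a trade-off that holds for all estimators over $\mathcal H$. A bias as small as $\exp(-n^{\nu^2/(2\nu+1)^2})$ costs only a logarithmic factor in absolute error. Beyond that exponent the cost becomes polynomial, and consistency in mean ends when $\log(1/B)$ reaches the order $n^{\nu/(2\nu+1)}$. In the construction, this second regime comes from the requirement that the factors attached to individual arrivals be nonnegative.

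These gains are paid for by rare large values of the estimator, and they do not lower the unconstrained minimax mean-square rate $r_n^2$. Theorem 2 determines the payment for $nh\ge\log n$, up to constants in front and in the exponent. We have not determined the sharp constants, or $R_n$ for smaller $h$.
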